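# Similarity Confidence Calibrates Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based weak supervision saves class labels, but its guarantees require the reported probabilities to be accurate. We study learning from similarity-confidence (Sconf) data whose values are noisy and pass through an unknown increasing distortion. The distortion may depend arbitrarily on the first instance of each pair. With two classes, we recover the Bayes decision boundary for every nonconstant posterior, without knowing the class prior. With any fixed number of classes, under density conditions on the posterior, we attain the minimax excess risk, and its rate is that of learning from clean labels. With three or more classes, we also recover the calibrated class probabilities at their minimax rate, which is impossible with two.

## 1 Introduction

Several forms of weakly supervised learning replace class labels with confidence values, including positive confidence [2], similarity confidence [1] and confidence difference [3]. In Sconf learning, introduced by Cao et al. [1], an annotator reports the probability that two unlabeled instances belong to the same class. Cao et al. derive an unbiased risk estimator for two classes with unequal priors.

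Annotators, however, do not report calibrated probabilities. The robustness bound of [1, Theorem 6] contains the mean absolute error of the reports divided by the gap between the priors, and this term does not decrease with more data. A 2026 survey [4] suggests that pairwise supervision may reduce the bias of skewed confidence, but the bound it presents also retains the mean absolute error.

We show that similarity confidence needs no calibration. Call the first instance of a pair its *anchor*. We assume only that, for each anchor, the expected report increases with the true similarity at slope at least $\kappa$. The distortion is never estimated, and its dependence on the anchor need not be learnable.

The reason is that each anchor ranks the other instances, and an increasing distortion preserves this ranking. With two classes, the ranking reverses exactly when the anchor crosses the decision boundary. With more classes, each ranking slices the probability simplex into parallel hyperplanes, and together these slicings determine the probability scale.

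Our contributions are as follows. Recovery is always up to the names of the classes.

- We show that miscalibration can collapse the unbiased Sconf estimator, and that it defeats every learner that uses binary soft labels or confidence differences (Section 4).
- For two classes, we prove a distribution-free excess risk bound and give a consistent non-negative risk (Section 5.2).
- For more classes, we prove that any model that nearly reproduces the rankings is nearly a rotated and rescaled copy of the posterior (Section 5.3).
- Our main result is that $O(n)$ pairs and a model class of size $e^d$ give excess risk $O((d/\kappa^2n)^{2/3})$. With at least three classes, they also give posterior error $O((d/\kappa^2n)^{1/3})$ (Section 5.4). Both rates are minimax optimal, and clean labels cannot improve on $(d/n)^{2/3}$ (Section 6).

## 2 Related Work

We review similarity-based learning and learning from rankings.

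Breuel [6] observed that exact similarity probabilities determine a binary posterior up to exchanging the classes. Bao et al. [7] learn a decision boundary from clean similarity labels without a prior gap, at rate $n^{-1/4}$. For many classes, Nguyen et al. [9] analyze the likelihood method of [8] under a known link. They also prove asymptotic identifiability under one unknown confusion matrix, a noise model incomparable with ours. For positive confidence, Shinoda et al. [5] correct a parametric skew using prior knowledge of an error rate. To our knowledge, no earlier result gives Bayes consistency for Sconf learning under an unknown nonparametric distortion.

Ordinal embedding theory shows that exact comparisons determine a configuration up to its natural symmetries [15–18]. Noisy comparisons with a known link are treated in [19]. Our rigidity theorem belongs to this line, but it must handle comparisons that are only correct on average, arbitrary measurable models, and the precise exponent needed for classification. Its reduction to an additive equation follows the idea of conjoint measurement [20].

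Several other ingredients are borrowed. Our score is an anchor-wise version of the rank estimators of [10, 11], and its variance analysis follows [12]. Selection by pairwise tests is in the tradition of [13]. Fitting a smallest enclosing simplex goes back to [14], and a related volume criterion is used in [9].

## 3 Preliminaries

This section describes the classification problem and the data. All proofs are in the appendices.

### 3.1 Ordinary Classification Problem

Let $(x,y)\in\mathcal X\times\{1,\dots,K\}$ have marginal $P$ and posterior $\eta_k(x)=p(y=k\mid x)$. Let $R(g)$ be the 0–1 risk and $R^*$ the Bayes risk. Similarities do not name the classes, so we measure
$$\mathcal E(g)=\min_{\Pi}R(\Pi\circ g)-R^*,$$
where $\Pi$ ranges over permutations of the classes.

Put $m=K-1$ and $\mathbb V=\{v\in\mathbb R^K:\sum_kv_k=0\}$, with Euclidean norm $|\cdot|$ and $m$-dimensional volume. The *centered posterior* $a(x)=\eta(x)-\mathbf 1/K$ lies in a regular simplex $\Delta\subset\mathbb V$ centered at $0$. A *scaled orthogonal map* is $\lambda Q$, where $\lambda>0$ is its scale and $Q$ is orthogonal on $\mathbb V$.

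Some results use the following conditions, for a constant $\Lambda\ge1$.

- **(A1)** $P(a(x)\in E)\ge\operatorname{vol}(E)/\Lambda$ for every Borel subset $E$ of the ball of radius $1/\Lambda$ about $0$.
- **(A2)** $a(x)$ has a density that is at most $\Lambda$ everywhere, and at least $1/\Lambda$ at the points of $\Delta$ within distance $1/\Lambda$ of a vertex.

Thus some instances are ambiguous, and every class has nearly pure instances. For $K\ge3$, some condition is necessary even with exact confidence. If $a(x)$ is uniform on a small ball about $0$, rotating it changes the Bayes classifier but no similarity.

Throughout, $C,c>0$ and the constants in $O(\cdot)$ depend only on $K$ and $\Lambda$.

### 3.2 Generation of Miscalibrated Similarity-Confidence Data

As in [1], pairs consist of independent instances. Their similarity confidence is
$$s(x,x')=p(y=y'\mid x,x')=1/K+\langle a(x),a(x')\rangle .$$
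We observe $2n$ independent triples $(x_i,x_i',\bar s_i)$ with reports $\bar s_i\in[0,1]$. Write $M(x,x')=\mathbb E[\bar s\mid x,x']$.

**Definition 1.** For $\kappa\in(0,1]$, the reports are *$\kappa$-monotone* if, whenever $s(x,x')\ge s(x,x'')$,
$$M(x,x')-M(x,x'')\ge\kappa\,\big(s(x,x')-s(x,x'')\big).$$

This allows $M(x,x')=\psi_x(s(x,x'))$ for any functions $\psi_x$ of slope at least $\kappa$, including discontinuous ones. It covers exact confidence, hard similarity labels and averages of such labels. It also covers hard labels flipped at unknown rates $\rho_+(x),\rho_-(x)$ with $\rho_+(x)+\rho_-(x)\le1-\kappa$.

## 4 Failure of Existing Approaches under Miscalibration

Can the unbiased estimator, or another kind of confidence, tolerate such distortions? The first two parts of the next theorem answer negatively. The third limits what Sconf itself can achieve.

**Theorem 1.** Let $K=2$.

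1. Let the prior gap be $\gamma=p(y=1)-p(y=2)\in(0,1)$, and let $\bar s=\gamma+(1-\gamma)s$. With the 0–1 loss, the expectation of the estimator of [1] is minimized by assigning every instance to class 1.
2. Replace $s(x,x')$ in Definition 1 by the soft label $\eta_1(x')$ or by the difference $\eta_1(x')-\eta_1(x)$. Then two distributions satisfying (A1)–(A2) admit identically distributed $1/3$-monotone data, and every classifier has $\mathcal E\ge c$ under one of them.
3. Two distributions satisfying (A1)–(A2), whose posteriors differ under both permutations, admit identically distributed $2/3$-monotone Sconf data.

For example, with priors $0.51$ and $0.49$, errors of at most $0.02$ collapse the unbiased method.

## 5 Learning from Miscalibrated Similarity-Confidence Data

We introduce a ranking score, show that it controls the classification risk, and derive an estimation error bound. Reports are $\kappa$-monotone throughout this section.

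### 5.1 Ranking Score with Sconf Data

For a measurable model $b:\mathcal X\to\mathbb V$, let
$$\sigma_b(x,x',x'')=\operatorname{sgn}\langle b(x),b(x')-b(x'')\rangle\in\{-1,0,1\}.$$
A triple is *discordant* if $\sigma_b\ne\sigma_a$. For a weight $w:\mathcal X\to[0,1]$ and an independent $x''\sim P$, define the score and its unbiased estimator by
$$T_w(b)=\mathbb E\big[w(x)\,\bar s\,\sigma_b(x,x',x'')\big],\qquad
\hat T_w(b)=\frac1{n^2}\sum_{i,j=1}^nw(x_i)\,\bar s_i\,\sigma_b(x_i,x_i',x_{n+j}).$$
Define the regret and the discordance by
$$\Gamma_w(b)=T_w(a)-T_w(b),\qquad D_w(b)=\mathbb E\big[w(x)\,|s(x,x')-s(x,x'')|\,1\{\sigma_b\ne\sigma_a\}\big].$$

**Lemma 1.** $\frac\kappa2D_w(b)\le\Gamma_w(b)\le\Pr(\sigma_b\ne\sigma_a)$.

Hence the true posterior maximizes the score under every admissible distortion. No anchor needs to be annotated twice.

### 5.2 Two Classes

Let $K=2$ and $G=\mathbb E|\eta_1(x)-\eta_1(x')|$. Let $g_b(x)=\arg\max_kb_k(x)$. From now on, $\mathcal H$ is a class of at most $e^d$ models, where $d\ge2$.

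**Theorem 2.** For every distribution with $G>0$ and every model $b$,
$$\mathcal E(g_b)\le\frac{2\,\Gamma_1(b)}{\kappa G}.$$
If $\hat b$ maximizes $\hat T_1$ over $\mathcal H$, then with probability at least $1-e^{-d}$,
$$\mathcal E(g_{\hat b})\le\frac2{\kappa G}\Big(\min_{b\in\mathcal H}\Gamma_1(b)+C\sqrt{d/n}\Big),$$
where $C$ is an absolute constant.

Here $G$ takes the place of the prior gap in [1]. It vanishes only when the label is independent of the instance.

There is also a smooth risk. It is non-negative, so it needs none of the corrections for negative empirical risk used in [1].

**Theorem 3.** Suppose $G>0$. If $f,u,v\in L^2(P)$ minimize
$$\mathbb E\big[(\bar s-f(x)-u(x)v(x'))^2\big],$$
then classifying by the sign of $u$ gives $\mathcal E=0$.

### 5.3 Three or More Classes

The next theorem is our main technical result. It assumes no boundedness, continuity or nondegeneracy of the model.

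**Theorem 4 (Rigidity).** Let $K\ge3$ and assume (A1). There is $c_0=c_0(K,\Lambda)>0$ with the following property. Suppose that $P(W)\ge1-c_0$ and $D_{1_W}(b)\le\delta^3$ for some $\delta>0$. Then there are a scaled orthogonal map $S$ and a function $\xi\ge0$ such that
$$\min\{1,|Sb(x)-a(x)|\}\le C\delta+\xi(x)\quad\text{for all }x,\qquad\mathbb E\xi^2\le C\delta^3 .$$

The shape of the simplex resolves the remaining rotation and scale.

**Corollary 1.** Let $K\ge3$, assume (A1), and suppose the support of $a(x)$ contains the vertices of $\Delta$. Let $b$ maximize $T_1$ over all measurable models. Let $S$ have the largest scale among scaled orthogonal maps with $Sb(x)\in\Delta$ almost surely. Then $\mathbf 1/K+Sb=\Pi\eta$ almost surely, for some permutation $\Pi$.

These hypotheses hold, for example, when $\eta(x)$ is the softmax of a nondegenerate Gaussian vector.

### 5.4 Estimation Error Bound

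Put $\delta_n=(d/\kappa^2n)^{1/3}$. For $K=2$, let $\hat g=g_{\hat b}$ as in Theorem 2.

For $K\ge3$, anchors with nearly uniform posterior contribute noise but little signal. Our estimator therefore downweights them.

1. For each $b\in\mathcal H$, set $w_b(x)=\frac1n\sum_{j=1}^n1\{|b(x'_{n+j})|\le|b(x)|\}$.
2. Choose
$$\hat b\in\arg\min_{b\in\mathcal H}\ \max_{b'\in\mathcal H}\ \big[\hat T_{w_bw_{b'}}(b')-\hat T_{w_bw_{b'}}(b)\big].$$
3. Call a scaled orthogonal map $S$ *feasible* if $S\hat b(x'_{n+j})\notin\Delta$ for at most $n\delta_n$ indices $j$. Let $\hat S$ be feasible with the largest scale, or the identity if no such map exists.
4. Output $\hat\eta=\mathbf 1/K+\operatorname{proj}_\Delta(\hat S\hat b)$ and $\hat g=\arg\max_k\hat\eta_k$.

**Theorem 5 (Main theorem).** Let $K\ge2$ and assume (A1)–(A2). Suppose some $b_0\in\mathcal H$ satisfies $\sup_x|b_0(x)-a(x)|\le n^{-2}$. Then, with probability at least $1-e^{-d}$,
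$$\mathcal E(\hat g)\le C\Big(\frac d{\kappa^2n}\Big)^{2/3}.$$
If $K\ge3$, then on the same event
$$\min_\Pi\|\hat\eta-\Pi\eta\|_{L^2(P)}\le C\Big(\frac d{\kappa^2n}\Big)^{1/3}.$$

A well-specified model that is uniformly Lipschitz in $p$ bounded parameters can be discretized with $d$ of order $p\log n$. The bounds contain no complexity term for the distortions. The estimator uses neither the class priors nor $\Lambda$, and it uses $\kappa$ only in step 3.

## 6 Minimax Optimality

Both rates in Theorem 5 are sharp in $d$, $\kappa$ and $n$.

**Theorem 6.** For each $K\ge2$ there are $\Lambda,c>0$ such that the following holds whenever $\kappa\le1/8$ and $2\le d\le\kappa^2n$. For each item below, there are a space $(\mathcal X,P)$ and a class of at most $e^d$ posteriors satisfying (A1)–(A2) on which every learner, in the worst case, incurs the stated error with probability at least $1/4$.

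1. From $2n$ pairs with $\kappa$-monotone reports, $\mathcal E(\hat g)\ge c(d/\kappa^2n)^{2/3}$.
2. From $4n$ cleanly labeled instances, $\mathcal E(\hat g)\ge c(d/n)^{2/3}$.
3. From $2n$ pairs with $\kappa$-monotone reports, $\min_\Pi\|\hat\eta-\Pi\eta\|_{L^2(P)}\ge c(d/\kappa^2n)^{1/3}$.

The exponent in item 2 is the familiar supervised exponent under a linear margin condition [21]. Together, Theorems 5 and 6 show that replacing clean labels by miscalibrated similarities multiplies the minimax sample size for classification by only $O(\kappa^{-2})$.

## 7 Conclusion

Similarity confidence determines the Bayes classifier under unknown, anchor-dependent monotone miscalibration, at the supervised minimax rate. With at least three classes, it also determines the calibrated posterior.

The results are statistical, and we report no experiments. We do not claim that the estimator runs in polynomial time, and we have not optimized the dependence of the constants on $K$.

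## References

1. Y. Cao, L. Feng, Y. Xu, B. An, G. Niu, M. Sugiyama. Learning from similarity-confidence data. ICML, 2021.
2. T. Ishida, G. Niu, M. Sugiyama. Binary classification from positive-confidence data. NeurIPS, 2018.
3. W. Wang et al. Binary classification with confidence difference. NeurIPS, 2023.
4. W. Wang, G. Niu, M. Sugiyama. Recent advances in weakly supervised learning. arXiv:2608.06896.
5. K. Shinoda, H. Kaji, M. Sugiyama. Binary classification from positive data with skewed confidence. IJCAI, 2020.
6. T. Breuel. On the relationship between the posterior and optimal similarity. arXiv:0712.0130.
7. H. Bao, T. Shimada, L. Xu, I. Sato, M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. AISTATS, 2022.
8. Y.-C. Hsu et al. Multi-class classification without multi-class labels. ICLR, 2019.
9. T. Nguyen, S. Ibrahim, X. Fu. Deep clustering with incomplete noisy pairwise annotations. ICML, 2023.
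10. A. Han. Non-parametric analysis of a generalized regression model. J. Econometrics, 1987.
11. C. Cavanagh, R. Sherman. Rank estimators for monotonic index models. J. Econometrics, 1998.
12. S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. Ann. Statist., 2008.
13. L. Birgé. Model selection via testing. Ann. Inst. H. Poincaré Probab. Statist., 2006.
14. M. Craig. Minimum-volume transforms for remotely sensed data. IEEE Trans. Geosci. Remote Sens., 1994.
15. M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. COLT, 2014.
16. E. Arias-Castro. Some theory for ordinal embedding. Bernoulli, 2017.
17. E. Arias-Castro, C. Berenfeld, D. Kane. Theoretical foundations of ordinal multidimensional scaling. arXiv:2310.00211.
18. E. Coda, E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.
19. L. Jain, K. Jamieson, R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. NeurIPS, 2016.
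20. R. D. Luce, J. Tukey. Simultaneous conjoint measurement. J. Math. Psych., 1964.
21. A. Tsybakov. Optimal aggregation of classifiers in statistical learning. Ann. Statist., 2004.
22. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv., 1973.

## A Proof of Theorem 1

For two classes, write $h=\eta_1-\eta_2$. Then $s(x,x')=(1+h(x)h(x'))/2$, and
$$s(x,x')-s(x,x'')=h(x)\big(\eta_1(x')-\eta_1(x'')\big).\tag{1}$$

**Part 1.** Let $\pi_k=p(y=k)$ and $\bar M(x)=\mathbb E[\bar s\mid x]$. The estimator of [1] has expectation
$$\gamma^{-1}\,\mathbb E\big[(\bar M(x)-\pi_2)1\{g(x)\ne1\}+(\pi_1-\bar M(x))1\{g(x)\ne2\}\big].$$
Its minimizer predicts class 1 wherever $\bar M>1/2$. This holds everywhere, because $2\bar M-1=\gamma+(1-\gamma)\gamma h>0$.

**Part 2.** Let $x$ be uniform on $[-1,1]$. Take $h(x)=x$ and $\tilde h(x)=x+(1-x^2)/4$. The map $\tilde h$ fixes $\pm1$ and has slope in $[1/2,3/2]$, so both distributions satisfy (A1)–(A2). The reports $\eta_1(x')$ and $(1+\eta_1(x')-\eta_1(x))/2$, computed from $h$, are $1/3$-monotone for both. The Bayes thresholds are $0$ and $2-\sqrt5$, so no classifier is nearly optimal for both.

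**Part 3.** Take instead $\tilde h(x)=(x+x|x|)/2$. It fixes $\pm1$, has slope in $[1/2,3/2]$, has the sign of $x$, and satisfies $|\tilde h(x)|\le|x|$. By (1), the exact confidence for $h$ is $2/3$-monotone for $\tilde h$. ∎

## B Proof of Lemma 1

Exchanging $x'$ and $x''$ gives
$$\Gamma_w(b)=\tfrac12\mathbb E\big[w(x)(M(x,x')-M(x,x''))(\sigma_a-\sigma_b)\big].$$
By Definition 1, the difference of the $M$'s has sign $\sigma_a$, and its absolute value lies between $\kappa|s(x,x')-s(x,x'')|$ and $1$. When $\sigma_a\ne0$, the quantity $\sigma_a(\sigma_a-\sigma_b)$ equals $1$ or $2$ on discordant triples and $0$ otherwise. ∎

## C Proofs of Theorems 2 and 3

We begin with a concentration lemma. Put
$$\epsilon=\sqrt{d/n},\qquad\hat\Gamma_w(b)=\hat T_w(a)-\hat T_w(b),\qquad V_w(b)=\mathbb E\big[w(x)^2\Pr(\sigma_b\ne\sigma_a\mid x,x')^2\big].$$

**Lemma 2.** For fixed $w$ and $b$, with probability at least $1-5e^{-5d}$,
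$$|\hat\Gamma_w(b)-\Gamma_w(b)|\le C\big(\epsilon\sqrt{V_w(b)}+\epsilon^2\big),$$
where $C$ is absolute.

*Proof.* The statistic $\hat\Gamma_w(b)$ is a two-sample U-statistic in $(x,x',\bar s)$ and $x''$. Its kernel is bounded in absolute value by $2w(x)1\{\sigma_b\ne\sigma_a\}$. Discordance is symmetric in $x',x''$. By Jensen's inequality, both conditional means of the kernel therefore have second moment at most $4V_w(b)$. Bernstein's inequality bounds the two linear terms of the Hoeffding decomposition as required, each with failure probability $2e^{-5d}$.

For the degenerate term, use the Marcinkiewicz–Zygmund inequality: independent centered variables satisfy $\|\sum_{i\le n}Y_i\|_p\le C\sqrt{pn}\max_i\|Y_i\|_p$ for $p\ge2$. Applying it conditionally to each sample in turn bounds the $L^p$ norm of the normalized degenerate term by $Cp/n$. Markov's inequality with $p=5d$ finishes the proof. ∎

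**Proof of Theorem 2.** Fix $x',x''$ with $\eta_1(x')\ne\eta_1(x'')$. We claim that
$$\mathbb E_x\big[|h(x)|1\{\sigma_b\ne\sigma_a\}\big]\ge\mathcal E(g_b).$$
If $b_1$ orders $x',x''$ correctly, the triple is discordant whenever $h(x)\ne0$ and $g_b(x)$ is not the Bayes class. The left side is then at least $R(g_b)-R^*$. If $b_1$ reverses the order, the same holds with the two outputs of $g_b$ exchanged. If it ties them, the left side is $\mathbb E|h|$, which bounds every excess risk.

By (1), $D_1(b)\ge G\,\mathcal E(g_b)$. Lemma 1 gives the first assertion. The second follows from Lemma 2, $V_1\le1$ and a union bound. ∎

**Proof of Theorem 3.** Minimizing over $f$ centers $v$ and every row $M(x,\cdot)$. By Schmidt's theorem on best rank-one approximation, $u$ is a top eigenfunction of the kernel
$$\mathcal C(z,z')=\tfrac12\mathbb E\big[(M(z,x')-M(z,x''))(M(z',x')-M(z',x''))\big].$$
By (1) and Definition 1, $\mathcal C(z,z')$ has exactly the sign of $h(z)h(z')$, since $\eta_1$ is nonconstant. In particular, $u=0$ where $h=0$.

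Replacing $u$ by $|u|\operatorname{sgn}h$ preserves its norm. It strictly increases the quadratic form of $\mathcal C$ unless $uh\ge0$ almost surely or $uh\le0$ almost surely. One of these therefore holds, and the eigenvalue equation makes the inequality strict where $h\ne0$. ∎

## D Proof of Theorem 4

We write $z$ for the anchor and start with an elementary lemma.

**Lemma 3.** Let $\mu$ be a probability measure on $\mathcal X$ under which $\langle\theta,a\rangle$ has density at most $B$ for every unit vector $\theta$. For any $z,x$ and any event $E$,
$$\int_E|\langle a(z),a(x)-a(x')\rangle|\,d\mu(x')\ge\frac{|a(z)|\,\mu(E)^2}{8B}.$$

*Proof.* The integrand is below $|a(z)|\mu(E)/(4B)$ on a set of mass at most $\mu(E)/2$. ∎

### Setup

We may assume that $\delta$ is below a small constant, since otherwise the theorem is trivial. Multiply $a$ by $\Lambda$. This changes only constants and gives $|a|\le\Lambda$. By (A1), there is a probability measure $\nu\le CP$ under which $a$ is uniform on the unit ball. Put
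$$\theta_z=\frac{a(z)}{|a(z)|},\qquad I(z,x)=\nu\{x':(z,x,x')\text{ is discordant}\},\qquad J(z)=\mathbb E_{x\sim P}I(z,x)^2 .$$
Lemma 3 gives $\int_{W\cap\{|a|\ge1/2\}}J\,d\nu\le C\delta^3$.

Fix a small $\alpha=\alpha(m,\Lambda)$, as required in Steps 1 and 5. Call $z$ *reliable* if $1/2\le|a(z)|\le1$ and $J(z)\le C_1\delta^3$. By taking $c_0$ small and $C_1$ large, we make the unreliable part of this shell as small in $\nu$-measure as any prescribed constant. We may therefore assume that:

- reliable points have $\nu$-mass at least $5/8$;
- there is a set $\mathcal Z$ of $O(1)$ reliable points whose directions form an $\alpha$-net of the unit sphere.

Let $\xi_0(x)=\max_{z\in\mathcal Z}I(z,x)$. Then $\mathbb E\xi_0^2\le C\delta^3$.

Let $F$ be the distribution function of one coordinate of the uniform unit ball. Its density is at least some $c_1>0$ on $[-3/4,3/4]$. Call $x$ *good* if $|a(x)|\le1$ and $\xi_0(x)<c_1\delta$. Markov's inequality gives
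$$\nu(x\text{ is not good})\le C\delta.\tag{2}$$
In particular, a Borel subset of the unit ball that contains $a(x)$ for no good $x$ has volume $O(\delta)$.

For $z\in\mathcal Z$, put $U=\langle\theta_z,a(x)\rangle$ and $V=\langle b(z),b(x)\rangle$. Let $F_z$ be the distribution function of $V$ under $\nu$. Then $|F_z(V)-F(U)|\le I(z,x)$, since the two defining events differ only on discordant triples. With the nondecreasing quantile map $\phi_z=F_z^{-1}\circ F$, every good $x$ with $|U|\le1/2$ thus satisfies
$$\phi_z(U-\delta)\le V<\phi_z(U+\delta).\tag{3}$$

### Step 1: An additive equation

Fix an orthonormal basis $e_1,\dots,e_m$ of $\mathbb V$. Choose $z_1,\dots,z_m,z_0\in\mathcal Z$ with directions within $\alpha$ of $e_1,\dots,e_m$ and $m^{-1/2}\sum_ie_i$, respectively. For small $\alpha$, we have $\theta_{z_0}=\sum_{i\ge1}\tau_i\theta_{z_i}$ with $\tau_i\in[1/(2\sqrt m),1]$. Put $\tau_0=1$ and
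$$u_i(x)=\tau_i\langle\theta_{z_i},a(x)\rangle,\qquad v_i(x)=\langle b(z_i),b(x)\rangle,\qquad f_i(t)=\phi_{z_i}(t/\tau_i).$$
Then $u_0=\sum_{i\ge1}u_i$, and $(u_1,\dots,u_m)$ are well-conditioned linear coordinates for $a$. Choose $r=r(m)>0$ such that the cube $[-10r,10r]^m$ in these coordinates lies in $\{|a|\le1/2\}$.

For good points of this cube, (3) gives
$$f_i(u_i-\delta)\le v_i<f_i(u_i+\delta),\qquad0\le i\le m.\tag{4}$$
Hence an increase of at least $2\delta$ in $u_i$ between good points forces a strict increase in $v_i$. By (2), good points can be placed anywhere in the cube to any fixed tolerance. Every sign vector in $\{\pm\}^{m+1}$ other than $\pm(-,+,\dots,+)$ therefore occurs as the signs of $(v_i(x')-v_i(x))_{i=0}^m$.

The $m+1$ vectors $b(z_i)$ satisfy a nontrivial relation $\sum_i\mu_ib(z_i)=0$. For any such relation, no occurring sign vector $\sigma$ can have $\mu_i\sigma_i\ge0$ for all $i$. If some $\mu_i$ vanished, two sign vectors differing in one coordinate would have this property, and one of them would occur. So all $\mu_i$ are nonzero, with signs $\pm(-,+,\dots,+)$.

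It follows that $b(z_1),\dots,b(z_m)$ are linearly independent. After multiplying $v_i$ and $f_i$ by $|\mu_i|$, we have
$$v_0=v_1+\dots+v_m.\tag{5}$$

### Step 2: The functions $f_i$ have comparable size

For $j\ge1$, put $\omega_j=f_j(r/2)-f_j(-r/2)$. This is positive, by (4) at good points with $u_j$ near $\pm r/4$.

Take distinct $i,j\ge1$ and an interval $[t,t+r/4]\subset[-5r,5r]$. Choose good $x,x'$ such that, in passing from $x$ to $x'$:

- $u_i$ goes from slightly above $t+r/4$ to slightly below $t$;
- $u_j$ goes from slightly above $-r/4$ to slightly below $r/4$;
- each other $u_l$, $l\ge1$, goes from slightly above $0$ to slightly below $0$.

Here "slightly" means by an amount between $r/(100m)$ and $r/(50m)$. Then $u_0$ increases by at least $r/5$. By (4) and (5),
$$0<v_0(x')-v_0(x)\le\omega_j-\big(f_i(t+r/4)-f_i(t)\big).$$
Use this with $j=1$ for $i\ge2$, and then with $j=2$ for $i=1$. Every $f_i$ with $i\ge1$ thus increases by at most $C\omega_1$ on $[-5r,5r]$.

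Rescale all $v_i,f_i$ by a common factor so that $\omega_1=1$. Subtract constants, preserving (4) and (5), so that $f_i(0)=0$ for $i\ge1$. Then $|f_i|\le C$ on $[-5r,5r]$ for $i\ge1$. Good points whose $m$ coordinates are all near $3r$, or all near $-3r$, now show that $|f_0|\le C$ on $[-2mr,2mr]$.

### Step 3: The functions $f_i$ are nearly affine

For $u\in[-r,r]^m$, write $u_0=\sum_{i\ge1}u_i$. Let $\mathcal G$ be the set of such $u$ satisfying
$$\sum_{i\ge1}f_i(u_i-\delta)\le f_0(u_0+\delta),\qquad f_0(u_0-\delta)\le\sum_{i\ge1}f_i(u_i+\delta).$$
By (2), (4) and (5), its complement in $[-r,r]^m$ has volume $O(\delta)$.

Put $E(u)=f_0(u_0)-\sum_{i\ge1}f_i(u_i)$. On $\mathcal G$,
$$|E(u)|\le\sum_{i=0}^m\big(f_i(u_i+\delta)-f_i(u_i-\delta)\big).$$
Each summand has integral $O(\delta)$, because $f_i$ is bounded and monotone. Hence $\int_{[-r,r]^m}|E|\le C\delta$.

Fix a smooth probability density $\chi$ supported in $(-r,r)$, and let
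$$\Phi(t)=\int f_0(t+u_2+\dots+u_m)\prod_{j\ge2}\chi(u_j)\,du_2\cdots du_m .$$
Integrating $E$ against $\chi'(u_2)\prod_{j>2}\chi(u_j)$ gives $\lambda-\Phi'(u_1)$, where $\lambda=-\int f_2\chi'=O(1)$. So $\int_{-r}^r|\Phi'-\lambda|\le C\delta$, and $\Phi$ is uniformly within $C\delta$ of an affine function of slope $\lambda$.

Integrating $E$ against $\prod_{j\ne i}\chi(u_j)$ gives $\Phi(u_i)-f_i(u_i)$ plus a constant. There are therefore functions $\ell_i(t)=\lambda t+\beta_i$ with
$$\int_{-r}^r|f_i-\ell_i|\le C\delta\tag{6}$$
for $i\ge1$. With $\beta_0=\sum_{i\ge1}\beta_i$, the bound on $\int|E|$ gives (6) for $i=0$ too. Here we use that the density of $u_0$ is bounded below on $[-r,r]$, since $m\ge2$.

We next upgrade (6) to a uniform bound. Fix $|t|\le r/2$ and draw $u$ uniformly from the box
$$u_1\in[t+\delta,t+B\delta],\qquad|u_j|\le r/(4m)\quad(j\ge2).$$
For a large constant $B$, we have $u\in\mathcal G$ with probability at least $3/4$. The variables $u_0,u_2,\dots,u_m$ have bounded densities. By (6) and Markov's inequality, with probability at least $3/4$, the errors $(f_0-\ell_0)(u_0+\delta)$ and $(f_j-\ell_j)(u_j-\delta)$, $j\ge2$, are all $O(\delta)$. For a point in both events,
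$$f_1(t)\le f_1(u_1-\delta)\le f_0(u_0+\delta)-\sum_{j\ge2}f_j(u_j-\delta)\le\ell_1(t)+C\delta .$$
The box to the left of $t$ gives the reverse inequality. The same argument applies to each $i\ge1$, so $|f_i-\ell_i|\le C\delta$ on $[-r/2,r/2]$. Since $\omega_1=1$, we get $\lambda r=1+O(\delta)$.

Put $r_0=r/4$. By (4), $(v_i-\beta_i)/\lambda=u_i+O(\delta)$ at good points with $|a|\le r_0$. The vector $(v_1,\dots,v_m)$ is an invertible affine function of $b$. So there is a map $p(x)=Lb(x)+p_0$, with $L$ invertible, such that
$$|p(x)-a(x)|\le C\delta\quad\text{for good }x\text{ with }|a(x)|\le r_0.\tag{7}$$

### Step 4: Reliable anchors have the correct direction

Let $z$ be reliable. Then $b(z)\ne0$, since otherwise $J(z)=1$. Let $q_z$ be the unit vector along $L^{-\top}b(z)$, so that
$$\sigma_b(z,x,x')=\operatorname{sgn}\langle q_z,p(x)-p(x')\rangle .$$
Put $\gamma=|q_z-\theta_z|$. The wedge
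$$\{\zeta:\ |\zeta|\le r_0/2,\ \ \langle\theta_z,\zeta\rangle\ge c\gamma,\ \ \langle q_z,\zeta\rangle\le-c\gamma\}$$
has volume at least $c\gamma$.

Suppose $\gamma\ge B\delta$ for a sufficiently large constant $B$. Let $x$ be good with $|a(x)|\le r_0/2$. By (7), every good $x'$ with $a(x')-a(x)$ in the wedge gives a discordant triple. By (2), $I(z,x)\ge c\gamma$. Such points $x$ have $P$-mass at least $c$, so $J(z)\ge c\gamma^2$. This contradicts reliability for small $\delta$. Hence
$$|q_z-\theta_z|\le C\delta\quad\text{for every reliable }z.\tag{8}$$

### Step 5: Extension to all instances

Fix any $x$ and put $e=p(x)-a(x)$. Take a spherical cap of radius $r_0/(8\Lambda)$ about a unit vector orthogonal to $a(x)$. It contains a direction $\theta$ with $|\langle\theta,e\rangle|\ge2c_2|e|$, where $c_2=c_2(m,\Lambda)>0$. If $\alpha\le\min\{c_2,r_0/(8\Lambda)\}$, then some $z\in\mathcal Z$ satisfies
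$$|\langle\theta_z,a(x)\rangle|\le r_0/4,\qquad|\langle\theta_z,e\rangle|\ge c_2|e|.$$
For good $x'$ with $|a(x')|\le r_0$, (7) and (8) give
$$\langle q_z,p(x)-p(x')\rangle=\langle\theta_z,a(x)-a(x')\rangle+\langle\theta_z,e\rangle+O\big(\delta(1+|e|)\big).$$

Put $t=\min\{1,|e|\}$, and suppose $t\ge B\delta$ for a large constant $B$. The error term is then at most $c_2|e|/2$. So the triple is discordant whenever $\langle\theta_z,a(x')-a(x)\rangle$ has the sign of $\langle\theta_z,e\rangle$ and absolute value below $c_2t/2$. This slab meets the ball of radius $r_0$ in $\nu$-mass at least $ct$. By (2), $I(z,x)\ge ct-C\delta$. In all cases, therefore,
$$\min\{1,|p(x)-a(x)|\}\le C(\delta+\xi_0(x)).\tag{9}$$

### Step 6: Removing the affine freedom

Let $H$ be the positive multiple of $(LL^\top)^{-1}$ with operator norm one, and put $h_0=Hp_0$. The vector $q_z$ points along $H(p(z)-p_0)$.

Points that are both reliable and good have $\nu$-mass at least $1/2$. Write $v\wedge v'=vv'^\top-v'v^\top$. By (8) and (9),
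$$\|v\wedge(Hv-h_0)\|\le C\delta(1+|h_0|)$$
for all $v$ in a set occupying at least half of the unit ball.

The Remez inequality [22] implies that a polynomial of degree two, bounded by $t$ on half of the unit ball, has coefficients bounded by $C(m)t$. The linear part gives $|h_0|\le C\delta(1+|h_0|)$, so $|h_0|\le C\delta$. The quadratic part then gives $\|v\wedge Hv\|\le C\delta$ for all unit $v$. Taking $v$ to be the normalized sum of two orthonormal eigenvectors shows that the eigenvalues of $H$ differ by $O(\delta)$. Hence $\|H-\mathrm{Id}\|\le C\delta$ and $|p_0|\le C\delta$.

Finally, $S=H^{1/2}L$ is scaled orthogonal, and $Sb=H^{1/2}(p-p_0)$. Thus $|Sb-a|\le|p-a|+C\delta$. Equation (9) proves the theorem with $\xi=C\xi_0$. ∎

**Proof of Corollary 1.** Lemma 1 gives $D_1(b)=0$. By Theorem 4, there are scaled orthogonal maps $S_j$ with $S_jb\to a$ in probability. Since $a$ is bounded and not almost surely zero, their scales stay away from $0$ and $\infty$. A subsequential limit $S_0$ satisfies $S_0b=a$ almost surely.

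If $\lambda QS_0b\in\Delta$ almost surely, then $\lambda Q$ maps every vertex into $\Delta$, so $\lambda Q\Delta\subset\Delta$. Comparing volumes gives $\lambda\le1$. Equality forces $Q$ to permute the vertices. ∎

## E Proof of Theorem 5

We first make the last argument quantitative.

**Lemma 4.** Let $K\ge3$, and let $\mathcal N$ be the part of $\Delta$ within distance $1/\Lambda$ of a vertex. For every scaled orthogonal map $A=\lambda Q$ with $\lambda\ge1$,
$$\operatorname{vol}\{v\in\mathcal N:Av\notin\Delta\}\ge c\min\{1,\min_\Pi\|A-\Pi\|\}.$$

*Proof.* The left side is continuous in $A$ and nondecreasing in $\lambda$. As above, it vanishes only at permutations. By compactness and symmetry, it suffices to consider $A$ near the identity.

Extend $A$ to $\mathbb R^K$ by $A\mathbf 1=\mathbf 1$. Write $A=\mathrm{Id}+N$, and suppose $t=\max_{k,l}|N_{kl}|>0$. The rows of $N$ sum to zero, so some off-diagonal entry has absolute value at least $t/K$. Also,
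$$N+N^\top=(\lambda^2-1)(\mathrm{Id}-\mathbf 1\mathbf 1^\top/K)-N^\top N,$$
so $N_{kl}+N_{lk}\le Kt^2$ for $k\ne l$. For small $t$, some off-diagonal entry thus satisfies $N_{kl}\le-t/(2K)$.

Take a small constant $c'$. Every probability vector $p$ with $p_l\ge1-c'$ and $p_k\le c't$ satisfies
$$(Ap)_k\le2c't-(1-c')t/(2K)<0.$$
After centering, these vectors lie in $\mathcal N$ and have volume at least $ct$. ∎

Now write $\delta=\delta_n$, so that $\epsilon^2=\kappa^2\delta^3$. We may assume that $\delta$ is small. By (A2), Lemma 3 applies with $\mu=P$. For every $w$ and $b$, it gives
$$\mathbb E\big[w(x)|a(x)|\Pr(\sigma_b\ne\sigma_a\mid x,x')^2\big]\le CD_w(b).\tag{10}$$

A triple can be discordant for $b_0$ only if $|\langle a(x),a(x')-a(x'')\rangle|\le Cn^{-2}$. Separating the cases $|a(x)|\le1/n$ and $|a(x)|>1/n$ shows that this has probability $O(1/n)$. Hence $\Gamma_w(b_0)$ and $V_w(b_0)$ are $O(\epsilon^2)$. On the event of Lemma 2,
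$$\hat\Gamma_w(b_0)\le C\epsilon^2.\tag{11}$$

**Two classes.** By (10), for every $t>0$,
$$V_1(b)\le P(|a|\le t)+CD_1(b)/t\le C\big(t+D_1(b)/t\big).$$
Thus $V_1(b)\le C\sqrt{D_1(b)}$. Apply Lemma 2 to all $b\in\mathcal H$. Since $\hat\Gamma_1(\hat b)\le\hat\Gamma_1(b_0)$, Lemma 1 and (11) give
$$\kappa D_1(\hat b)\le C\big(\epsilon D_1(\hat b)^{1/4}+\epsilon^2\big).$$
So $D_1(\hat b)\le C\delta^2$. The proof of Theorem 2 shows that $\mathcal E(\hat g)\le D_1(\hat b)/G$, and (A2) gives $G\ge c$.

**More classes: selecting the model.** Intervals, and intersections of $K$ halfspaces in $\mathbb V$, have VC dimension $O(1)$. Apply the VC uniform convergence bound to the sample $(x'_{n+j})_j$, with a union bound over $\mathcal H$. With probability at least $1-e^{-d}/2$, all events of the form $\{|b|\le t\}$ or $\{Sb\notin\Delta\}$ have empirical frequency within $C\epsilon\le\delta/2$ of their probability. Condition on such a sample. Then
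$$P(w_b<t)\le t+C\epsilon\quad\text{for all }b,t\ge0,\qquad w_{b_0}\le C(|a|+\epsilon).\tag{12}$$

Fix $b\in\mathcal H$ and let $w=w_{b_0}w_b$. By (12), $w^2\le Cw|a|+C\epsilon^2$. Equation (10) and Lemma 1 give
$$V_w(b)\le C\Gamma_w(b)/\kappa+C\epsilon^2 .$$
Apply Lemma 2 to $(w,b)$ and $(w,b_0)$ for every $b$. The total failure probability is at most $10e^{-4d}\le e^{-d}/2$. With (11), we obtain
$$\hat T_w(b_0)-\hat T_w(b)\ge\tfrac12\Gamma_w(b)-C\epsilon^2/\kappa\quad\text{for all }b\in\mathcal H.\tag{13}$$

The selection objective is therefore at most $C\epsilon^2/\kappa$ at $b_0$, and hence also at $\hat b$. Using (13) at $\hat b$ and then Lemma 1,
$$D_{w_{b_0}w_{\hat b}}(\hat b)\le C\epsilon^2/\kappa^2=C\delta^3 .$$
Let $W$ be the set where both weights are at least $c_0/4$. By (12), $P(W)\ge1-c_0$. Moreover, $D_{1_W}(\hat b)\le C\delta^3$. Theorem 4 supplies $S$ and $\xi$ with
$$\min\{1,|S\hat b-a|\}\le C\delta+\xi,\qquad\mathbb E\xi^2\le C\delta^3 .$$

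**Fitting the simplex.** For a large constant $B$, Markov's inequality gives $P(|S\hat b-a|>B\delta)\le\delta/2$. Since $\Delta$ contains a ball about $0$, the map $S/(1+C\delta)$ is feasible.

Let $\lambda QS$ be any feasible map with $\lambda\ge1/(1+C\delta)$. On a set of $P$-mass at least $1-2\delta$, both $\lambda QS\hat b\in\Delta$ and $|S\hat b-a|\le B\delta$ hold. On this set,
$$Qa\in(\lambda^{-1}+C\delta)\Delta .$$
Put $\lambda'=\max\{1,(\lambda^{-1}+C\delta)^{-1}\}$. The upper density bound gives $P(\lambda'Qa\notin\Delta)\le C\delta$. By Lemma 4 and the lower bound in (A2), $\lambda'Q$ is within $C\delta$ of a permutation $\Pi$. Hence so is $\lambda Q$.

In particular, the feasible scales are bounded. Feasibility is a closed condition, so the largest scale is attained. Applying the preceding bound to $\hat S$ and projecting onto $\Delta$ gives
$$|\hat\eta(x)-\Pi\eta(x)|\le C(\delta+\xi(x)).$$
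This proves the $L^2$ bound.

**Excess risk.** After matching the classes by $\Pi$, the conditional regret at $x$ is at most $2|\hat\eta(x)-\Pi\eta(x)|$.

Where $\xi\le\delta$, the regret is $O(\delta)$, and it vanishes unless two coordinates of $\eta(x)$ are within $C\delta$ of each other. That event has probability $O(\delta)$ by (A2). Where $\xi>\delta$, the regret is at most $C\xi^2/\delta$. Therefore
$$\mathcal E(\hat g)\le C\delta^2+C\,\mathbb E\xi^2/\delta\le C\delta^2.\qquad∎$$

## F Proof of Theorem 6

Let $\delta=c'(d/\kappa^2n)^{1/3}$ for a small constant $c'$. Unless stated otherwise, we use the reports
$$\bar s\sim\operatorname{Bernoulli}\big(\tfrac12+2\kappa\langle a(x),a(x')\rangle\big).\tag{14}$$
They are $\kappa$-monotone and have means in $[1/4,3/4]$.

**Parts 1 and 2.** We use Assouad's argument. Let $J=\lfloor d\rfloor$. Let $x=(p,j)$ be uniform on the product of the probability simplex and $\{1,\dots,J\}$. Let $E$ be the set of $p$ whose two largest coordinates are $p_1,p_2$ and satisfy $|p_1-p_2|\le\delta$.

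For $\omega\in\{\pm1\}^J$, let $\eta_\omega(p,j)=p$, except that the first two coordinates are exchanged when $p\in E$ and $\omega_j=-1$. Each $\eta_\omega(x)$ is uniform on the simplex, so (A1)–(A2) hold.

Changing one $\omega_j$ changes the posterior by $O(\delta)$ on a set of mass $O(\delta/J)$. The Kullback–Leibler divergence between the two samples is thus at most $Cn\kappa^2\delta^3/J$. For small $c'$, Pinsker's inequality bounds their total variation distance by $0.1$.

Let $g_+$ be the Bayes classifier for $\omega=(1,\dots,1)$. Rename the learner's classes so as to minimize its disagreement with $g_+$. Every other naming disagrees with $g_+$ on mass at least $1/K$. It then has excess risk at least a constant under every $\omega$, because $E$ has mass $O(\delta)$ and the posterior is uniform.

For the chosen naming, let $\ell\in[0,1]$ be the fraction of $E\times\{1,\dots,J\}$, weighted by $|p_1-p_2|$, on which the prediction is not the Bayes class. Then $\mathcal E(\hat g)\ge c\delta^2\ell$.

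At each point of $E\times\{j\}$, a prediction can be correct for at most one value of $\omega_j$. Averaging over $\omega$ gives $\mathbb E\ell\ge(1-0.1)/2$. For some $\omega$, therefore, $\Pr(\ell\ge0.2)\ge1/4$. This proves part 1.

For clean labels, $p_1$ and $p_2$ are bounded below on $E$, so the divergence between neighboring samples is at most $Cn\delta^3/J$. The same argument with $\delta=c'(d/n)^{1/3}$ proves part 2.

**Part 3.** Let $N=\lfloor e^d\rfloor-1$, and let $x=(v,\omega)$ be uniform on $\Delta\times\{\pm1\}^N$. Define
$$a_0(x)=v,\qquad a_j(x)=\big(1-\delta+\delta\,\omega_j1\{v\notin(1-3\delta)\Delta\}\big)v\quad(1\le j\le N).$$
For $j\ge1$, the law of $a_j$ is the sum of three uniform pieces, supported on
$$(1-\delta)(1-3\delta)\Delta,\qquad(1-2\delta)\big(\Delta\setminus(1-3\delta)\Delta\big),\qquad\Delta\setminus(1-3\delta)\Delta .$$
These sets cover $\Delta$. For small $\delta$, the density is between $1/2$ and $3$ times the uniform density, so (A1)–(A2) hold. Permutations preserve norms, so comparing $|a_j|$ with $|a_0|$ gives
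$$\min_\Pi\|a_j-\Pi a_0\|_{L^2(P)}\ge c\delta.\tag{15}$$

Use (14) under $a_j$ for $j\ge1$. Under $a_0$, use Bernoulli reports with mean $M_0=\frac12+2\kappa(1-\delta)^2\langle v,v'\rangle$. These are also $\kappa$-monotone. Let $M_j$ be the mean report and $\mathbb P_j$ the law of the sample under $a_j$.

Given $v,v'$, the differences $M_j-M_0$ are independent across $j$ and have mean zero. Each is $O(\kappa\delta)$ and vanishes outside a set of mass $O(\delta)$. The cross terms in the following divergence therefore vanish, and
$$\chi^2\Big(\frac1N\sum_{j=1}^N\mathbb P_j\ \Big\|\ \mathbb P_0\Big)\le\frac{(1+C\kappa^2\delta^3)^{2n}-1}N\le\frac14$$
for small $c'$. Every test between $\mathbb P_0$ and this mixture then errs with probability at least $3/8$ under one of the two.

By (15), an estimator with error below $c\delta/2$ yields a correct test. Its error must therefore be at least $c\delta/2$ with probability at least $3/8$ under some $a_j$, $0\le j\le N$. ∎
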